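\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Dictionary Size for\\ One-Step Score-Based Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step score-based density ratio estimation (OS-DRE) expands the time score in $K$ temporal radial basis functions (RBFs), so that one network evaluation gives the log-density ratio. Its representation theorem provides an infinite expansion, and its finite-$K$ rates assume regularity of the unknown score. We determine the necessary $K$, up to a constant factor, for Gaussian-smoothed interpolation paths under a tail condition alone. If the data have radius $R\ge\sqrt d$ in $\R^d$, then $K\asymp R\log^{3/2}(R/\varepsilon)$ terms achieve error $\varepsilon$ in the score-matching norm while reproducing the log-ratio exactly at every point. The exponent $3/2$ becomes $2$ for sub-Gaussian data and $5/2$ for sub-exponential data. The three smooth RBF families of OS-DRE attain these sizes at any fixed scale. For polynomially small $\varepsilon$, no dictionary does better, even one chosen with knowledge of the distributions. We also prove a fast-rate oracle inequality. For bounded data and a bridge schedule, with fixed radius and dimension, it gives squared log-ratio error $N^{-1+o(1)}$ from $N$ samples. The earlier bound is slower than $N^{-1/2}$.
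\end{abstract}

\noindent\textbf{Keywords:} density ratio estimation, time score, radial basis function, separation rank, lower bounds

\section{Introduction}

The ratio $r=p_1/p_0$ of two densities underlies importance weighting, mutual information estimation and likelihood-free inference \cite{sugiyama}. It is hard to estimate directly when the densities barely overlap \cite{rhodes}. Score-based methods \cite{choi} join the densities by a path $(p_t)_{t\in[0,1]}$, learn the \emph{time score} $s(x,t)=\partial_t\log p_t(x)$, and use
\[
\log r(x)=\int_0^1 s(x,t)\dd t .
\]

Chen, Zhao, Paisley, Yang and Zeng \cite{osdre} avoid numerical integration through the separable model
\begin{equation}\label{eq:model}
s_K(x,t)=\sum_{k=1}^K h_k(x)g_k(t),\qquad
\int_0^1s_K(x,t)\dd t=\sum_{k=1}^K h_k(x)\bar g_k ,
\end{equation}
where the $g_k$ are RBFs with known integrals $\bar g_k$. Their representation theorem shows that $s$ and $\log r$ have \emph{infinite} expansions of this form, for densities bounded below on a bounded domain. For finite $K$ they obtain the rate $K^{-b}$ if $s(x,\cdot)$ has Sobolev order $b$ in a range set by the kernel. They obtain exponential rates if $s(x,\cdot)$ lies in the native space of a smooth kernel. These hypotheses concern the unknown score, and the norms in the bounds are not estimated. It therefore remains open how large $K$ must be for a given path, and whether RBFs are a good choice.

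We answer both questions for Gaussian-smoothed paths, which include the path used for the image experiments of \cite{osdre}. For data in a ball of radius $R\ge\sqrt d$, the optimal size is
\[
K\asymp R\log^{3/2}(R/\varepsilon).
\]
The main difficulty is that $p_t(x)$ can vanish at complex times within distance $R^{-2}$ of $[0,1]$. Approximation uniformly in $t$ then takes order $R^2\log(1/\varepsilon)$ terms. We remove the nearby zeros by adding to $p_t$ a time-independent function of very small mass, and we restore the exact log-ratio by two corrections near the endpoints.

Our contributions are as follows.
\begin{itemize}
\item We prove a finite representation theorem on all of $\R^d$ with an exact log-ratio identity. It assumes no lower bound on the densities and no regularity of the score (Theorem~\ref{thm:main}(i)).
\item We prove a matching lower bound in every dimension, for arbitrary coefficients and arbitrary temporal functions (Theorem~\ref{thm:main}(ii)).
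\item For bounded data, we prove exponential convergence at each $x$ without the native-space hypothesis, with an exponent of optimal order (Theorem~\ref{thm:point}).
\item For clipped conditional score regression, we replace the term $(\log N/N)^{2b/(4b+1)}$ in the bound of \cite{osdre} by a nearly parametric one (Theorem~\ref{thm:stat} and Corollary~\ref{cor:stat}).
\end{itemize}

\paragraph{Theory Roadmap.}
The main theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:tools} presents the analytic tools, and Section~\ref{sec:error} applies them to pointwise approximation and to learning. Appendix~\ref{app:facts} lists the published results that we use. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Works}

Intermediate distributions were used for ratio estimation in discrete form by Rhodes et al.\ \cite{rhodes} and in continuous form by Choi et al.\ \cite{choi}. The paths studied here are stochastic interpolants \cite{albergo} with the Gaussian dequantization of \cite{d3re}. Yu et al.\ \cite{yu} introduced conditional time score matching. They bounded its error for a time score that is Lipschitz in $t$ and a well-specified parametric model. The closest work is \cite{osdre}, from which we take the model \eqref{eq:model}, the dictionaries and the error decomposition. The later one-pass estimator of \cite{temp} comes with an analysis of loss curvature, which does not address dictionary size.

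A second line of work concerns the regularity of spatial scores in diffusion models. Gatmiry, Chen and Salim \cite{gatmiry} approximate the score along the probability flow by polynomials in time, on windows of length about $R^{-2}$. Complex zeros and local analyticity of Gaussian-smoothed densities are studied in \cite{distfree,localanalytic}. The order $\sqrt d$, up to logarithms, appears as the query complexity of diffusion sampling in \cite{query}. Our question is different: one dictionary must serve all $x$ over the whole time interval, and we seek its size up to constants.

Several of our tools have classical origins. Regularizing the denominator of a score is standard in empirical Bayes \cite{jiang}; we choose the regularizer so that it removes complex zeros. RBF approximation of analytic functions outside the native space was studied by Platte \cite{platte}, and Proposition~\ref{prop:dict} is a form of that principle suited to our purpose. Travelling profiles are a familiar obstruction to low-rank approximation \cite{ohlberger}; we quantify the obstruction by a two-constants argument. The fast-rate argument for squared loss is standard \cite{gyorfi}.

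\section{Finite One-Step Representation}\label{sec:main}

\subsection{Problem Statement}

Let $W=(y_0,y_1)$ be a pair of random vectors in $\R^d$ with any joint law, and put $|W|=\max(|y_0|,|y_1|)$. With an independent $Z\sim\mathcal N(0,I_d)$, define
\[
x_t=m_t+\sqrt{v_t}\,Z,\qquad m_t=\alpha_ty_0+\beta_ty_1 .
\]
Let $p_t$ be the density of $x_t$, so that $r=p_1/p_0$ is the ratio of the dequantized endpoint densities. Let $P(\mathrm dx,\mathrm dt)=p_t(x)\dd x\dd t$. The excess risk of unweighted time score matching at $f$ is $\|f-s\|_{L^2(P)}^2$. We ask for the least $K$ at which \eqref{eq:model} can make this norm at most $\varepsilon$.

\subsection{The Optimal Number of Temporal Functions}

\paragraph{Assumptions and Setup.}
We place one condition on the schedule and one on the data.

\begin{assumption}\label{ass:schedule}
The functions $\alpha,\beta,v$ are real-analytic near $[0,1]$, with $v>0$ on $[0,1]$, $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$.
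\end{assumption}

\begin{assumption}\label{ass:tail}
For some $R\ge\sqrt d$ and $\theta\ge0$, we have $\Pr(|W|>Ru^\theta)\le e^{-u}$ for all $u\ge1$.
\end{assumption}

Assumption~\ref{ass:schedule} is in force throughout. It covers the schedule
\begin{equation}\label{eq:ddbi}
\alpha_t=\cos(\pi t/2),\qquad \beta_t=\sin(\pi t/2),\qquad v_t=0.01\,t(1-t)+0.005
\end{equation}
of \cite{osdre}. The values $\theta=0,\frac12,1$ describe bounded, sub-Gaussian and sub-exponential data. The data may be discrete or lie on a manifold.

The dictionary is $g_k(t)=\phi(|t-c_k|/\sigma)$, where $\phi(u)$ is one of $e^{-u^2}$, $(1+u^2)^{-1/2}$ and $(1+u^2)^{-1}$. The scale $\sigma>0$ is fixed. The centers $c_1,\dots,c_K\in[0,1]$ are distinct and have fill distance at most $c_*/K$, as the uniform grid does. Write $\mathcal V_K$ for the span of the $g_k$ on $[0,1]$.

Unless stated otherwise, the positive constants $c,C$ depend only on the schedule and on $\theta,\phi,\sigma,c_*$. They may change from line to line. They do not depend on $d$, $R$ or the law of $W$.

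\begin{theorem}[Optimal Dictionary Size]\label{thm:main}
Let $d\ge1$, $R\ge\sqrt d$, $0<\varepsilon\le\frac12$ and $\ell=\log(R/\varepsilon)$.

\textbf{(i) Representation.} Suppose Assumption~\ref{ass:tail} holds and $K\ge CR\,\ell^{3/2+\theta}$. Then there are measurable $h_1,\dots,h_K$ such that
\[
\Big\|s-\sum_{k=1}^Kh_kg_k\Big\|_{L^2(P)}\le\varepsilon
\qquad\text{and}\qquad
\log r(x)=\sum_{k=1}^Kh_k(x)\bar g_k\quad\text{for every }x\in\R^d .
\]
There is also a score $s_K^\flat$ of the form \eqref{eq:model} with $\|s-s_K^\flat\|_{L^2(P)}\le\varepsilon$ and $\sup|s_K^\flat|\le C(R\,\ell^{1/2+\theta}+\ell)$.

\textbf{(ii) Optimality.} Suppose $\theta=0$ or $\theta\ge\frac12$, and $\varepsilon\le(2R)^{-C}$. There is a law satisfying Assumption~\ref{ass:tail}, with $y_0=0$, such that for every $K\le cR\,\ell^{3/2+\theta}$ and all measurable $h_k:\R^d\to\R$ and $\tilde g_k:[0,1]\to\R$,
\[
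\Big\|s-\sum_{k=1}^Kh_k\tilde g_k\Big\|_{L^2(P)}>\varepsilon .
\]
\end{theorem}

Part (i) is proved in Appendix~\ref{pf:upper} and part (ii) in Appendix~\ref{pf:lower}. For data in $[-1,1]^d$, part (i) gives $K=O(\sqrt d\log^{3/2}(d/\varepsilon))$. In part (ii) the endpoints are independent, and the $\tilde g_k$ may depend on their law. So learning the scales, the centers or the entire dictionary saves at most a constant factor in the worst case.

\section{Analytic Structure of the Dictionary and the Path}\label{sec:tools}

For $0<\delta\le1$, let $\Omega_\delta=\{z\in\mathbb C:\dist(z,[0,1])<\delta\}$.

\subsection{RBF Approximation Outside the Native Space}

The first result concerns functions of $t$ alone, so it applies to the time score of any path.

\begin{proposition}\label{prop:dict}
There are bounded linear maps $\Pi_K:L^2([0,1])\to\mathcal V_K$ with $\int_0^1\Pi_Kf=\int_0^1f$ and the following properties.
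\begin{itemize}
\item[(a)] For every $b>0$, $\ \|f-\Pi_Kf\|_{L^2}\le C_bK^{-b}\|f\|_{W^{b,2}}$.
\item[(b)] If $f$ extends holomorphically to $\Omega_\delta$ with $|f|\le M$, then $\sup_{[0,1]}|f-\Pi_Kf|\le CM\delta^{-2}e^{-cK\delta}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{pf:dict}. Part (a) gives the Sobolev rate of \cite{osdre} for the smooth kernels, with no restriction on the order. Part (b) reduces our task to finding a wide region of analyticity.

\subsection{Zero-Free Regions in Complex Time}

Let $q_t(x\mid W)$ be the density of $\mathcal N(m_t,v_tI_d)$. For a nonzero finite measure $\nu$ on $\{|W|\le A\}$, put $p^\nu_t(x)=\int q_t(x\mid W)\dd\nu(W)$. This function extends holomorphically in both variables (Appendix~\ref{app:facts}).

\paragraph{A Direct Bound.}

\begin{lemma}\label{lem:strip}
Let $1\le A\le D$, and let $x\in\R^d$ satisfy $|x|\le D$. If $z\in\Omega_{c/(AD)}$ and $\tilde x\in\mathbb C^d$ satisfies $|\tilde x-x|\le c/A$, then $p_z^\nu(\tilde x)\ne0$ and $|\partial_z\log p^\nu_z(\tilde x)|\le C(d+D^2)$.
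\end{lemma}

See Appendix~\ref{pf:strip}. Since $|x_t|$ can be of order $A$, this gives a region of width only $A^{-2}$.

\paragraph{Widening the Region.}
A perturbation of exponentially small mass increases the width to nearly $A^{-1}$. Fix $C_0\ge1$, depending only on the schedule, such that $|x_t|\le C_0(A+\sqrt L)$ whenever $A\ge\max(|W|,\sqrt d)$ and $|Z|\le\sqrt d+\sqrt{2L}$.

\begin{lemma}\label{lem:floor}
Let $A\ge\sqrt d$, $L\ge1$ and $D=C_0(A+\sqrt L)$, and let $\nu$ have mass at most one. Put $\mathbb B=\{x\in\R^d:|x|\le D\}$ and
\[
\delta=\frac{c}{A\sqrt L},\qquad \lambda=C(A\sqrt L+L).
\]
There is a measurable $\rho:\mathbb B\to[0,e^{CD^2}]$ with $\int_{\mathbb B}\rho\le CD^2e^{-L}$ and the following property. For every $x\in\mathbb B$, the function $w_z(x)=p_z^\nu(x)+\rho(x)$ has no zero in $\Omega_\delta$, and $|\partial_z\log w_z(x)|\le\lambda$ there.
\end{lemma}

See Appendix~\ref{pf:floor}. By Proposition~\ref{prop:dict}(b), accuracy $e^{-L}$ now costs about $L/\delta\asymp AL^{3/2}$ terms. Truncating the data at $A=RL^\theta$ gives the size in Theorem~\ref{thm:main}.

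\subsection{Moving Poles and Separation Rank}

The lower bound uses poles of the time score in the \emph{spatial} variable. If they move at speed $V$ and at height about $H$ above the real axis, each further digit of accuracy costs order $V/H$ terms.

\begin{lemma}\label{lem:poles}
Let $I,J$ be compact intervals of positive length, $V>0$, $M\ge2$ and $M^{-1}\le H\le M$. For each $t\in I$, let $f_t$ be meromorphic near $Q=J+i[0,H]$. Suppose its poles in $Q$ are simple and are $\zeta_t^1,\dots,\zeta_t^\kappa$, where $\kappa\in\{1,2\}$ is fixed. Assume:
\begin{itemize}
\item[(a)] $H/4\le\im\zeta_t^k\le3H/4$, and the real parts are at distance at least $H$ from the ends of $J$ and from each other;
\item[(b)] each $t\mapsto\re\zeta_t^k$ is $C^1$ with derivative of modulus at least $V$, and each residue has modulus at least $1/M$;
\item[(c)] $|f_t(z)|\le M\big(1+\sum_k|z-\zeta^k_t|^{-1}\big)$ on $Q$.
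\end{itemize}
Let $\mathcal U$ be a space of functions on $J$ of dimension less than $n$, and put $m=\lceil32nH/(V|I|)\rceil$. Then, with an absolute constant $C$,
\[
\dist_{L^2(J)}(f_t,\mathcal U)\ge(nM)^{-C}e^{-Cm}
\]
for all $t\in I$ outside a set of measure at most $|I|/4$.
\end{lemma}

The proof is in Appendix~\ref{pf:poles}.

\section{Approximation and Estimation Error}\label{sec:error}

\subsection{Temporal Approximation}

The approximation results of \cite{osdre} give equal weight to all $t$ at a fixed $x$. For bounded data, their exponential rate holds without the native-space hypothesis.

\begin{theorem}[Pointwise Rate]\label{thm:point}
Let $1\le R\le D$.

\textbf{(i)} If $|W|\le R$ almost surely and $|x|\le D$, then $s_K(x,\cdot)=\Pi_Ks(x,\cdot)$ integrates to $\log r(x)$ and
\[
\sup_{t\in[0,1]}|s(x,t)-s_K(x,t)|\le C(d+D^2)(RD)^2e^{-cK/(RD)}.
\]

\textbf{(ii)} If $d=1$ and $D\ge CR$, there is a law with $y_0=0$ and $y_1\in\{0,R\}$ such that, for every $K\ge1$ and all measurable $h_k,\tilde g_k$,
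\[
\Big\|s-\sum_{k=1}^Kh_k\tilde g_k\Big\|_{L^2([-D,D]\times[0,1])}\ge(KD)^{-C}e^{-CK/(RD)}.
\]
\end{theorem}

See Appendix~\ref{pf:point}. The norm in (ii) is that of the representation theorem of \cite{osdre}. In this norm, the native-space rate $e^{-cK\log K}$ already fails for two-point data. For $D\asymp R$ the required size is quadratic in $R$, whereas it is linear in Theorem~\ref{thm:main}.

\subsection{Finite-Sample Estimation}

Draw $N\ge2R$ independent copies of $(t,W,Z)$, with $t$ uniform on $[0,1]$ and independent of $(W,Z)$. The conditional target of \cite{yu} is
\begin{equation}\label{eq:Y}
Y=\partial_t\log q_t(x\mid W)\big|_{x=x_t}
=\frac{\dot v_t}{2v_t}(|Z|^2-d)+\frac{\dot m_t\cdot Z}{\sqrt{v_t}},
\qquad \E[Y\mid x_t,t]=s(x_t,t).
\end{equation}
Let $Y^B$ be $Y$ clipped to $[-B,B]$. Fix a class $\mathcal S$ of scores bounded by $B$, with a $1/N$-net of cardinality $e^{\Lambda}$ in the uniform norm. Let $\hat s\in\mathcal S$ minimize the empirical mean of $(f(x_t,t)-Y^B)^2$ over $f\in\mathcal S$ to within $\varepsilon_{\rm opt}$. Put $\log\hat r=\int_0^1\hat s\dd t$.

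\begin{theorem}[Fast Oracle Inequality]\label{thm:stat}
Suppose Assumption~\ref{ass:tail} holds and $B\ge C(R\log^{1/2+\theta}N+\log N)$. For $0<\gamma<1$, with probability at least $1-\gamma$,
\[
\|\hat s-s\|_{L^2(P)}^2\le C\,\mathcal R_N,\qquad
\mathcal R_N=\inf_{f\in\mathcal S}\|f-s\|^2_{L^2(P)}+\varepsilon_{\rm opt}+\frac{B^2(\Lambda+\log(2/\gamma))}{N}.
\]
If also $\theta=0$ and $v_t\ge v_0=v_1$ for all $t$, as in \eqref{eq:ddbi}, then on the same event
\[
\|\log\hat r-\log r\|^2_{L^2(p_i)}\le e^{C(R^2+R\sqrt{\log N})}\,\mathcal R_N,\qquad i=0,1 .
\]
\end{theorem}

The proof is in Appendix~\ref{pf:stat}. The integration-norm assumption of \cite{osdre} is not needed.

Take $K=\lceil CR\log^{3/2+\theta}N\rceil$. Theorem~\ref{thm:main}(i) supplies a $K$-term score $s_K^\flat$, bounded by $B$, with error at most $1/N$. The first term of $\mathcal R_N$ is then at most $2N^{-2}+2\inf_{f\in\mathcal S}\|f-s_K^\flat\|^2_{L^2(P)}$. In the fixed-backbone regime $\Lambda=O(K\log N)$, and with $B$ at its stated threshold, the temporal and sampling terms total $\mathrm{polylog}(N)/N$ for fixed $R$. The corresponding terms in \cite{osdre} total $(\log N/N)^{2b/(4b+1)}$. An explicit class removes the coefficient error as well.

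\begin{corollary}\label{cor:stat}
Fix $d$, $R\ge\sqrt d$ and $\gamma$, and suppose $v_t\ge v_0=v_1$. There is a compact convex class $\mathcal S$ of scores \eqref{eq:model}, with $K=O(\log^{3/2}N)$ and piecewise polynomial coefficients, with the following property. For every law with $|W|\le R$, the empirical minimizer satisfies, with probability at least $1-\gamma$,
\[
\|\hat s-s\|^2_{L^2(P)}=O\Big(\frac{\log^{(3d+9)/2}N}{N}\Big),\qquad
\max_{i=0,1}\|\log\hat r-\log r\|^2_{L^2(p_i)}\le\frac{e^{O(\sqrt{\log N})}}{N}.
\]
The implied constants do not depend on the law.
\end{corollary}

See Appendix~\ref{pf:cor}.

\section{Conclusion and Future Work}

For Gaussian-smoothed paths, the radius and tails of the data determine the worst-case size of the temporal dictionary. Fixed-scale RBFs attain that size and can represent the log-ratio exactly.

The results have several limits. The lower bound requires $\varepsilon\le(2R)^{-C}$, its hard law depends on $\varepsilon$, and we do not claim it for $0<\theta<\frac12$. The constants depend on $\min_tv_t$, so paths without dequantization are covered only by Proposition~\ref{prop:dict}. The coefficients $h_k$ may be large, and we do not study numerical conditioning. Finally, the exact identity in Theorem~\ref{thm:main} is a statement about representation. Our guarantee for the learned log-ratio carries a factor $e^{CR^2}$, and it would be useful to know which structural conditions remove it.

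\appendix

\section{Conventions and Cited Results}\label{app:facts}

\paragraph{Complex Extension.}
Fix $\delta_0\le1$ such that $\alpha,\beta,v,1/v,\log v$ and their derivatives are holomorphic and bounded on $\Omega_{\delta_0}$. The dot product is extended bilinearly to $\mathbb C^d$. We write $\varphi_v(x)=(2\pi v)^{-d/2}e^{-x\cdot x/(2v)}$ and $q_z(x\mid W)=\varphi_{v_z}(x-m_z)$. For real arguments,
\begin{equation}\label{eq:crude}
|\log q_t(x\mid W)|+|\partial_t\log q_t(x\mid W)|\le C(d+|x|^2+|W|^2),\qquad q_t\le e^{Cd}.
\end{equation}
Under Assumption~\ref{ass:tail}, this justifies differentiation under the expectation, and hence \eqref{eq:Y}. Moreover, $Y$ and $|x_t|^2$ have $L^4$ norms at most $CR^2$.

\paragraph{Approximation and Gaussian Bounds.}
\begin{itemize}
\item[(F1)] Let $I_K$ be interpolation from $\mathcal V_K$ at the centers, and let $\|\cdot\|_{\mathcal N}$ be the native-space norm. For large $K$, $\|f-I_Kf\|_\infty\le e^{-cK}\|f\|_{\mathcal N}$ on $[0,1]$. For the Gaussian kernel the factor improves to $e^{-cK\log K}$ \cite[Theorem~11.22]{wendland}.
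\item[(F2)] A function that is holomorphic and bounded by $M$ within distance $\delta\le1$ of a fixed compact interval is uniformly within $CM\delta^{-1}e^{-cn\delta}$ of a polynomial of degree $n$ on that interval \cite[Theorem~8.2]{trefethen}.
\item[(F3)] On a fixed compact interval, the $L^2$ projection onto polynomials of degree $n$ has error at most $C_b(n+1)^{-b}\|f\|_{W^{b,2}}$ \cite{canuto}. Its operator norm on $L^\infty$ is at most $n+1$, because the $j$th Legendre polynomial, normalized for the uniform probability measure, is bounded by $\sqrt{2j+1}$.
\item[(F4)] For $0\le a\le\frac14$, $\E e^{a||Z|^2-d|}\le2e^{2a^2d}$ and $\E e^{a|Z\cdot y|}\le2e^{a^2|y|^2/2}$. Also $\Pr(|Z|>\sqrt d+\sqrt{2L})\le e^{-L}$.
\end{itemize}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:dict}}\label{pf:dict}

\textit{Step 1: Weighted monomials.}
For the Gaussian kernel put $\omega(t)=e^{-t^2/\sigma^2}$ and $u(t)=t$. For the other kernels put $\omega(t)=e^{-t^2}$ and $u(t)=\sin t$. We claim that, for some $c_1>0$ and all large $K$,
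\begin{equation}\label{eq:mono}
\|\omega u^j-I_K(\omega u^j)\|_\infty\le e^{-c_1K},\qquad 0\le j\le c_1K .
\end{equation}
The Gaussian kernel equals $\omega(t)\omega(t')\sum_j(2tt'/\sigma^2)^j/j!$. Hence $\|\omega u^j\|^2_{\mathcal N}\le j!\,(\sigma^2/2)^j$, and the second bound in (F1) gives \eqref{eq:mono}.

For $a\in\{\frac12,1\}$, we have $(1+t^2/\sigma^2)^{-a}=\Gamma(a)^{-1}\int_0^\infty\tau^{a-1}e^{-\tau-\tau t^2/\sigma^2}\dd\tau$. The spectral density is therefore proportional to
\[
\int_0^\infty\tau^{a-3/2}e^{-\tau-\sigma^2\xi^2/(4\tau)}\dd\tau\ge ce^{-C|\xi|},
\]
as is seen by restricting to $\tau\in[1+|\xi|,2+|\xi|]$. The Fourier formula for the native norm gives
\[
\|\omega e^{ikt}\|_{\mathcal N}^2\le C\int e^{-(\xi-k)^2/2+C|\xi|}\dd\xi\le C^{|k|+1}.
\]
The function $\sin^jt$ is a combination of the $e^{ikt}$, $|k|\le j$, with coefficients of total modulus one. Thus $\|\omega u^j\|_{\mathcal N}\le C^{j+1}$, and (F1) again gives \eqref{eq:mono}.

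\textit{Step 2: The operator.}
Let $\pi_n$ be the $L^2$ projection of $\tilde f=(f/\omega)\circ u^{-1}$ onto polynomials of degree $n=\lfloor c_2K\rfloor$ on $u([0,1])$. Put $f_n=\omega\cdot(\pi_n\circ u)$. The monomial coefficients of Legendre polynomials grow at most geometrically with the degree, so those of $\pi_n$ have total modulus at most $C^{n+1}\|f\|_{L^2}$. For small $c_2$, \eqref{eq:mono} yields
\[
\|f_n-I_Kf_n\|_\infty\le Ce^{-c_1K/2}\|f\|_{L^2}.
\]
Set $\Pi_K^0f=I_Kf_n$. For the finitely many small $K$, set $\Pi_K^0=0$.

The map $f\mapsto\tilde f$ is an isomorphism of each Sobolev space, so (F3) gives (a) for $\Pi^0_K$. In case (b), $\tilde f$ is holomorphic and bounded by $CM$ within distance $c\delta$ of $u([0,1])$. By (F2) and (F3),
\[
\|f-f_n\|_\infty\le C(n+2)M\delta^{-1}e^{-cn\delta}\le CM\delta^{-2}e^{-c'K\delta},
\]
which gives (b) for $\Pi_K^0$. Finally, put $\Pi_Kf=\Pi_K^0f+(g_1/\bar g_1)\int_0^1(f-\Pi_K^0f)$. This preserves integrals. Since $\phi(1/\sigma)\le g_1\le1$, both errors change by at most a constant factor.\qed

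\subsection{Proof of Lemma~\ref{lem:strip}}\label{pf:strip}

Write $p_z^\nu(\tilde x)=\varphi_{v_z}(\tilde x)F_z(\tilde x)$, where
\[
F_z(\tilde x)=\int e^{\chi_z(\tilde x)}\dd\nu,\qquad
\chi_z(\tilde x)=\frac{2\tilde x\cdot m_z-m_z\cdot m_z}{2v_z}.
\]
For $|\tilde x|\le2D$ and $z\in\Omega_{\delta_0}$, we have $|\partial_z\chi|\le CAD$ and $|\nabla_{\tilde x}\chi|\le CA$. Choose $t\in[0,1]$ with $|z-t|<c/(AD)$. For small $c$, $|\chi_z(\tilde x)-\chi_t(x)|\le\frac13$. Consequently
\[
|F_z(\tilde x)-F_t(x)|\le\tfrac12F_t(x),\qquad |\partial_zF_z(\tilde x)|\le CAD\,F_t(x).
\]
Since $F_t(x)>0$ and $|\partial_z\log\varphi_{v_z}(\tilde x)|\le C(d+D^2)$, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:floor}}\label{pf:floor}

If $L\ge A^2$, then $d+D^2\le CL$, and Lemma~\ref{lem:strip} gives the result with $\rho=0$. Assume $L<A^2$. Put $\eta=c_0/(A\sqrt L)$, with $c_0$ small. Choose at most $2/\eta$ points $t_j\in[0,1]$ such that every $t\in[0,1]$ is within $\eta$ of one of them.

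\textit{Step 1: One Gaussian component.}
Fix $j$ and $W$. Write $v=v_{t_j}$ and $x=m_{t_j}+\sqrt v\,\xi$. For $|z-t_j|<2\eta$, put $b=1-v/v_z=O(\eta)$ and $\Delta=m_z-m_{t_j}$. Then
\[
\log\frac{q_z(x\mid W)}{q_{t_j}(x\mid W)}
=\frac d2\log(1-b)+\frac b2|\xi|^2+\frac{\sqrt v\,\xi\cdot\Delta}{v_z}-\frac{\Delta\cdot\Delta}{2v_z}.
\]
We have $\log(1-b)=-b+O(\eta^2)$ and $d\le A^2$. Also, $\Delta$ is a combination of $y_0,y_1$ with coefficients $O(\eta)$. So the modulus of the right side is at most
\[
U_j(x,W)=C_1\eta\big(\big||\xi|^2-d\big|+|\xi\cdot y_0|+|\xi\cdot y_1|\big)+C_1\eta^2A^2,
\]
where $C_1$ does not depend on $c_0$.

Under $q_{t_j}(\cdot\mid W)$, the vector $\xi$ is standard normal. Put $a=63LC_1\eta=63C_1c_0\sqrt L/A\le63C_1c_0$. For small $c_0$, H\"older's inequality with three factors and (F4) give
\[
\int q_{t_j}e^{21LU_j}\dd x\le2\exp(2a^2A^2+21C_1c_0^2)\le2e^L .
\]
Since $e^U\one\{U>\frac1{10}\}\le e^{21LU-2L}$, it follows that
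\begin{equation}\label{eq:bad}
\int q_{t_j}e^{U_j}\one\{U_j>\tfrac1{10}\}\dd x\le2e^{-L}.
\end{equation}

\textit{Step 2: The added mass.}
Define
\[
\rho(x)=4\sum_j\int q_{t_j}(x\mid W)\,e^{U_j}\one\{U_j>\tfrac1{10}\}\dd\nu(W).
\]
By \eqref{eq:bad}, $\int\rho\le16e^{-L}/\eta\le CD^2e^{-L}$. On $\mathbb B$ we have $|\xi|\le CD$ and $U_j\le CD^2$, so $\rho\le e^{CD^2}$.

\textit{Step 3: Absence of zeros.}
Let $t\in[0,1]$ and $|z-t|<\eta$, and choose $j$ with $|t-t_j|\le\eta$. If $U_j\le\frac1{10}$, then $|q_z-q_t|\le(e^{1/5}-1)q_t\le q_t/2$. Otherwise $|q_z-q_t|\le2q_{t_j}e^{U_j}$. Integration against $\nu$ gives
\[
|w_z-w_t|\le\tfrac12(p_t^\nu+\rho)=\tfrac12w_t .
\]
Thus $|w_z|\ge w_t/2>0$. For $|z-t|<\eta/2$, Cauchy's estimate gives $|\partial_zw_z|\le w_t/\eta$. Hence $|\partial_z\log w_z|\le2/\eta$ on $\Omega_{\eta/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{pf:upper}

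Let $L\ge1$, $A=RL^\theta$ and $G=\{|W|\le A\}$, so that $\Pr(G^c)\le e^{-L}$. Let $\nu$ be the restriction of the law of $W$ to $G$. Its mass exceeds $\frac12$. Take $D,\mathbb B,\delta,\lambda,\rho,w$ from Lemma~\ref{lem:floor}, with $\lambda\ge1$. Note that $\lambda+\delta^{-1}\le CD^2$ and $\lambda\delta\le CL$. Put $s^\nu=\partial_t\log p^\nu_t$ and $\tilde s=\partial_t\log w_t$. By \eqref{eq:crude},
\begin{equation}\label{eq:sizes}
|s^\nu|+|\log p_t|+|\log w_t|\le CD^2\ \text{ on }\mathbb B,\qquad
|\log r(x)|\le C(A^2+|x|^2)\ \text{ on }\R^d .
\end{equation}

\textit{Step 1: Restore the endpoints.}
For $x\in\mathbb B$, let $a_i=\log(w_i/p_i)$, $i=0,1$, and define
\[
e_0(t)=\frac{\lambda e^{-\lambda t}}{1-e^{-\lambda}},\qquad e_1(t)=e_0(1-t),\qquad
f=\tilde s+a_0e_0-a_1e_1 .
\]
Each $e_i$ integrates to one, so $\int_0^1f\dd t=\log(w_1/w_0)+a_0-a_1=\log r$.

\textit{Step 2: Compare $f$ with $s^\nu$.}
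Since $s^\nu-\tilde s=s^\nu\rho/w_t$, we have $p^\nu_t(s^\nu-\tilde s)^2\le CD^4\rho$. Next,
\[
w_ia_i^2\le CD^4|w_i-p_i| .
\]
Indeed, if $|w_i-p_i|\le w_i/2$, then $|a_i|\le2|w_i-p_i|/w_i\le1$. Otherwise $w_i\le2|w_i-p_i|$, and \eqref{eq:sizes} applies.

The bound $|\tilde s|\le\lambda$ gives $p^\nu_t\le w_t\le w_ie^{\lambda|t-i|}$, and hence $\int_0^1p_t^\nu e_i^2\dd t\le3\lambda w_i$. Finally, $\int_{\mathbb B}|w_i-p_i|\le\int_{\mathbb B}\rho+\Pr(G^c)\le CD^2e^{-L}$. Together these estimates give
\begin{equation}\label{eq:inner}
\int_{\mathbb B}\int_0^1p_t^\nu\big\{(s^\nu-f)^2+(s^\nu-\tilde s)^2\big\}\dd t\dd x\le CD^8e^{-L}.
\end{equation}

\textit{Step 3: Pass to the dictionary.}
For $x\in\mathbb B$, put $s_K=\Pi_Kf$ and $s_K^\flat=\Pi_K\tilde s$. For $x\notin\mathbb B$, put $s_K=(\log r)\,g_1/\bar g_1$ and $s_K^\flat=0$. The coefficients are measurable because $\Pi_K$ is bounded and linear. Moreover, $\int_0^1s_K\dd t=\log r$ at every $x$.

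On $\Omega_\delta$, both $f$ and $\tilde s$ are holomorphic and bounded by $CD^2\lambda e^{\lambda\delta}\le CD^4e^{CL}$. If $K\ge C'AL^{3/2}$ with $C'$ large, Proposition~\ref{prop:dict}(b) gives
\begin{equation}\label{eq:unif}
|f-s_K|+|\tilde s-s_K^\flat|\le CD^8e^{CL-cK\delta}\le CD^8e^{-L}\quad\text{on }\mathbb B\times[0,1].
\end{equation}
In particular, $|s_K|+|s_K^\flat|\le C(D^8+|x|^2)$ everywhere.

\textit{Step 4: Remove the truncation.}
Let $E=G\cap\{x_t\in\mathbb B\}$. By (F4) and the choice of $C_0$, $\Pr(E^c)\le2e^{-L}$. On $E$ we have $\E[Y\mid x_t,t,\one_E]=s^\nu(x_t,t)$. Conditional Jensen's inequality therefore gives
\[
\|s-s_K\|_{L^2(P)}^2\le\int_{\mathbb B}\int_0^1p_t^\nu(s^\nu-s_K)^2\dd t\dd x+\E\big[(Y-s_K)^2\one_{E^c}\big]
\le CD^{16}e^{-L/2}.
\]
The first term is bounded by \eqref{eq:inner} and \eqref{eq:unif}. The second is bounded by Cauchy--Schwarz and the fourth moments in Appendix~\ref{app:facts}. The same estimate holds for $s_K^\flat$.

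Since $D\le CRL^{1/2+\theta}$, taking $L$ to be a large constant multiple of $\ell$ makes this bound at most $\varepsilon^2$. It also makes \eqref{eq:unif} at most one, so $|s_K^\flat|\le\lambda+1$. The condition on $K$ becomes $K\ge CR\ell^{3/2+\theta}$.\qed

\subsection{Proof of Lemma~\ref{lem:poles}}\label{pf:poles}

Rescaling $z$ by $H$ replaces $M$ by at most $M^2$, leaves $m$ unchanged, and changes $L^2$ norms by the factor $\sqrt H\in[M^{-1/2},M^{1/2}]$. So assume $H=1$. For $\eta>0$, call $t$ \emph{exceptional} if $\dist(f_t,\mathcal U)<\eta$.

\textit{Step 1: Separated poles.}
Select exceptional times one at a time, keeping the real parts of all their poles at least $1/m$ apart. By (b), each selected time excludes at most four intervals, each of length at most $2/(mV)$. If fewer than $n$ times can be selected, the exceptional set is covered by intervals of total length at most $8n/(mV)\le|I|/4$. It therefore suffices to show that selecting $t_1,\dots,t_n$ forces $\eta\ge(nM)^{-C}e^{-Cm}$.

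Choose $u_j\in\mathcal U$ with $\|f_{t_j}-u_j\|_{L^2(J)}<\eta$. There is a relation $\sum_ja_ju_j=0$ with $\max_j|a_j|=1$. Then $F=\sum_ja_jf_{t_j}$ satisfies $\|F\|_{L^2(J)}\le n\eta$. The poles are distinct, so $F$ has a pole $\zeta$ with residue of modulus at least $1/M$. Translate so that $\re\zeta=0$. By (a), the box $Q_0=[-1,1]+i[0,1]$ lies in $Q$.

\textit{Step 2: Clear the poles.}
Let $\Phi$ be the monic polynomial whose roots are the poles in $Q$ of $f_{t_1},\dots,f_{t_n}$ with real part in $[-2,2]$. Its degree is at most $4m+1$, and each linear factor has modulus at most $4$ on $Q_0$. The remaining poles in $Q$ are at distance at least one from $Q_0$. By (c), $F\Phi$ is holomorphic near $Q_0$ and bounded on it by $M_1=3nM4^{4m+1}$.

On each side of $\zeta$, the real parts of the other roots have moduli at least $1/m,2/m,\dots$. Since $k!/m^k\ge e^{-m}$ for all $k\ge0$, we obtain $|\Phi'(\zeta)|\ge e^{-2m}$. Hence $|(F\Phi)(\zeta)|\ge e^{-2m}/M$.

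\textit{Step 3: Return to the real axis.}
The harmonic measure of $Q_0$ at $\zeta$ gives the bottom side a mass $\omega_0$. Because $\im\zeta\in[\frac14,\frac34]$, this mass is bounded below by an absolute constant. The density on the bottom side is at most the Poisson kernel of the half-plane, and so at most $4/\pi$. The function $\log(|F\Phi|/M_1)$ is subharmonic and nonpositive. By Jensen's inequality,
\[
\log\frac{|(F\Phi)(\zeta)|}{M_1}\le\omega_0\log\Big(\frac{4}{\pi\omega_0M_1}\int_{-1}^1|F\Phi|\dd x\Big).
\]
Since $\int_{-1}^1|F\Phi|\le\sqrt2\,4^{4m+1}n\eta$, we conclude that $\eta\ge(nM)^{-C}e^{-Cm}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{pf:lower}

The analytic functions $\beta$ and $\beta/v$ are nonconstant, and $\beta>0$ near $1$. So there is a compact interval $I\subset(0,1)$ on which $\beta>0$ and neither $\beta'$ nor $(v/\beta)'$ vanishes. Let $t_*$ be its midpoint, and write $\beta_*,v_*$ for the values there. Shrink $I$ about $t_*$ so that, for $t\in I$:
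\begin{itemize}
\item $\beta_t/\beta_*$ and $v_t/v_*$ lie in $[0.99,1.01]$;
\item the uniform law on $[v_t,v_t+\beta_t^2/100]$ is within total variation $1/20$ of the same law at $t_*$.
\end{itemize}
The interval $I$ depends only on the schedule.

We first construct two examples with $d=1$, $y_0=0$ and $y_1=y$. In both, Lemma~\ref{lem:poles} is applied to a function
\begin{equation}\label{eq:form}
f_t(z)=\text{(a polynomial in $z$ of degree at most 2)}+\frac{\partial_t\psi_t(z)}{1+e^{-\psi_t(z)}} .
\end{equation}
At a simple solution $\zeta_t$ of $\psi_t\in i\pi(2\mathbb Z+1)$, its residue is $\partial_t\psi/\partial_z\psi=-\dot\zeta_t$. A lower bound on the speed thus also bounds the residue. For condition (c) we use
\begin{equation}\label{eq:logistic}
|1+e^{-\psi}|^{-1}\le C\big(1+\dist(\psi,i\pi(2\mathbb Z+1))^{-1}\big),\qquad\psi\in\mathbb C .
\end{equation}

\textit{Step 1: Two atoms.}
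Let $A\ge\frac14$ and $D\ge C_1A$, with $C_1$ large. Let $y\in\{0,A\}$ satisfy $\Pr(y=A)/\Pr(y=0)=e^{-\Gamma}$, where $\Gamma=\beta_*AD/(2v_*)$. Then
\[
p_t(x)=\Pr(y=0)\,\varphi_{v_t}(x)\big(1+e^{\psi_t(x)}\big),\qquad
\psi_t(x)=-\Gamma+\frac{A\beta_tx}{v_t}-\frac{A^2\beta_t^2}{2v_t},
\]
so $f_t=s(\cdot,t)$ has the form \eqref{eq:form}. Take $J=[-D,D]$ and $H=2\pi v_*/(A\beta_*)$. On $Q$ we have $0\le\im\psi_t\le2.1\pi$. The only pole in $Q$ is therefore
\[
\zeta_t=\frac{A\beta_t}2+\frac{v_t\beta_*}{\beta_tv_*}\cdot\frac{D+iH}{2}.
\]
For large $C_1$, we have $H\le D/3$, $\re\zeta_t\in[D/3,2D/3]$ and $|\re\dot\zeta_t|\ge cD$. Also $|\psi_t(z)-i\pi|\ge c|z-\zeta_t|$. By \eqref{eq:logistic}, the hypotheses of Lemma~\ref{lem:poles} hold with $V=cD$ and $M=D^C$. Thus, whenever $\dim\mathcal U<n$,
\begin{equation}\label{eq:two}
\dist_{L^2(J)}(s(\cdot,t),\mathcal U)\ge(nD)^{-C}e^{-Cn/(AD)}
\end{equation}
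outside a subset of $I$ of measure at most $|I|/4$. Moreover, $p_t\ge e^{-CD^2}$ on $J$.

\textit{Step 2: An atom over a flat background.}
Let $L$ be large, $A^2\ge C_2L$ with $C_2$ large, and $2A\le e^L$. Give $y$ mass $e^{-2L}$ at $A$, density $e^{-3L}$ on $[0,2A]$, and the remaining mass at $0$. Then $\Pr(y\ne0)\le2e^{-2L}\le e^{-L}$. Take $J=[A\beta_*/2,3A\beta_*/2]$.

Dropping the atom at $0$ and extending the background to $\R$ replaces $p_t$ by
\[
p_t^\circ(x)=\frac{e^{-3L}}{\beta_t}\big(1+e^{\psi_t(x)}\big),\qquad
\psi_t(x)=L_t-\frac{(x-A\beta_t)^2}{2v_t},\qquad L_t=L+\log\frac{\beta_t}{\sqrt{2\pi v_t}} .
\]
Let $f_t=\partial_t\log p^\circ_t$, which has the form \eqref{eq:form}. For $t\in I$, every Gaussian component that was dropped or added is centered at distance at least $0.48A\beta_*$ from $J$. Hence $p_t-p_t^\circ$ and its time derivative are $O(e^{-cA^2})$ on $J$. There we also have $p^\circ_t\ge ce^{-3L}$ and $|f_t|\le CA^2$. For large $C_2$, it follows that
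\begin{equation}\label{eq:pert}
p_t\ge ce^{-3L}\ \text{ on }J,\qquad \|s(\cdot,t)-f_t\|_{L^2(J)}\le Ce^{3L-cA^2}.
\end{equation}

Put $a_*=\sqrt{2v_*L}$ and $H=2\pi v_*/a_*$. For $z\in Q$, write $u=z-A\beta_t$. Suppose $\psi_t(z)$ is within distance one of $i\pi(2\mathbb Z+1)$. Then $|\re\psi_t|\le1$, which gives $|\re u|\le1.1a_*$ for large $L$. Therefore
\[
|\im\psi_t|=\frac{|\re u|\,\im u}{v_t}\le2.3\pi<3\pi-1 .
\]
So only the points $\pm i\pi$ matter. The poles in $Q$ are $A\beta_t+u_t^\pm$, where
\[
u_t^+=\sqrt{2v_t(L_t+i\pi)},\qquad u_t^-=-\overline{u_t^+}.
\]
We have $\re u_t^+\in[0.9a_*,1.1a_*]$, $\im u_t^\pm=\pi v_t/\re u_t^+\in[0.4H,0.6H]$ and $|\dot u_t^\pm|\le C\sqrt L$. For large $L$ and $C_2$, conditions (a) and (b) follow with $V=cA$. On $Q$,
\[
|\psi_t(z)\pm i\pi|=\frac{|u-u_t^\pm|\,|u+u_t^\pm|}{2v_t}\ge cH|u-u_t^\pm| ,
\]
since $\im(u+u_t^\pm)\ge0.4H$. By \eqref{eq:logistic}, condition (c) holds with $M=A^C$.

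Let $n\le3AL^{3/2}$. Then $m\le CL$ and $nM\le e^{CL}$, so Lemma~\ref{lem:poles} gives the distance bound $e^{-C_3L}$ for $f_t$. The constant $C_3$ need not change when $C_2$ is increased. We may therefore fix $C_2$ so large that the error in \eqref{eq:pert} is at most $\frac12e^{-C_3L}$. We conclude that, whenever $\dim\mathcal U<n\le3AL^{3/2}$,
\begin{equation}\label{eq:oned}
\inf_{g\in\mathcal U}\int_Jp_t(x)\,\big(s(x,t)-g(x)\big)^2\dd x\ge e^{-CL}
\end{equation}
outside a subset of $I$ of measure at most $|I|/4$.

\textit{Step 3: Choose the example.}
Let $L\ge C\log(2R)$ and $A=RL^\theta/4$. Then $2A\le e^L$ and $AL^{3/2}\ge1$. If $A^2\ge C_2L$, use Step 2.

Otherwise use Step 1 with $D=C_4\sqrt L$, where $C_4=\max(C_1\sqrt{C_2},\,8v_*/\beta_*)$. Then \eqref{eq:two} and $p_t\ge e^{-CD^2}$ again give \eqref{eq:oned}. If $\theta\ge\frac12$, then $A\ge\sqrt L/4$, and so $\Gamma\ge L$.

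In both cases \eqref{eq:oned} holds and $|y|\le RL^\theta/2$. If $\theta\ge\frac12$, we also have $\Pr(y\ne0)\le e^{-L}$.

\textit{Step 4: Add the other coordinates.}
If the other data coordinates were zero, the norm of their noise could reveal $t$, and the $h_k$ could exploit this. We prevent it with a random scale. Let $\tau$ be uniform on $[0,1/100]$ and $\xi\sim\mathcal N(0,I_{d-1})$, independent of each other and of $y$. Set
\[
y_0=0,\qquad y_1=(y,y'),\qquad y'=\sqrt\tau\,\xi\,\one\{\sqrt\tau|\xi|\le R/2\}.
\]
For $d=1$ the second block is absent. We always have $|y_1|\le RL^\theta$, and $|y_1|\le R$ when $y=0$. So Assumption~\ref{ass:tail} holds. This is immediate for $\theta=0$. For $\theta\ge\frac12$, the tail probability is at most $e^{-L}\le e^{-u}$ when $u\le L$, and it is zero when $u\ge L$.

The density factors as $p_t^{(1)}(x^{(1)})\,p_t^{(2)}(x^{(2)})$, and the time score splits as $s^{(1)}(x^{(1)},t)+s^{(2)}(x^{(2)},t)$. By Markov's inequality and $d\le R^2$, the truncation in $y'$ acts with probability at most $1/50$. Without it, $p^{(2)}_t$ is a scale mixture of centered Gaussians whose variance is uniform on $[v_t,v_t+\beta_t^2/100]$. Hence, with $\mu=p^{(2)}_{t_*}$,
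\[
\mathrm{TV}(p_t^{(2)},\mu)\le\tfrac1{20}+\tfrac2{50}<\tfrac18,\qquad\text{and so}\qquad
\mu\{p_t^{(2)}<\mu/2\}\le\tfrac14\quad(t\in I).
\]
By Fubini's theorem and Markov's inequality, there is a set of $x^{(2)}$ of $\mu$-measure at least $\frac12$ for which $p_t^{(2)}(x^{(2)})\ge\mu(x^{(2)})/2$ on at least half of $I$.

Let $K\le AL^{3/2}$. For each such $x^{(2)}$, apply \eqref{eq:oned} with $n=K+2$ and
\[
\mathcal U=\operatorname{span}\{1,h_1(\cdot,x^{(2)}),\dots,h_K(\cdot,x^{(2)})\}.
\]
The constant function absorbs $s^{(2)}$. Both \eqref{eq:oned} and the lower bound on $p_t^{(2)}$ hold on a set of times of measure at least $|I|/4$. Integrating,
\[
\Big\|s-\sum_{k=1}^Kh_k\tilde g_k\Big\|^2_{L^2(P)}\ge\frac12\cdot\frac12\cdot\frac{|I|}4\,e^{-CL}>e^{-2C_5L}
\]
for a constant $C_5$. Take $L=C_5^{-1}\log(1/\varepsilon)$. The condition $\varepsilon\le(2R)^{-C}$ ensures that $L$ is large enough for Step 3 and that $L\asymp\ell$. Thus $AL^{3/2}\ge cR\ell^{3/2+\theta}$.\qed

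\subsection{Proof of Theorem~\ref{thm:point}}\label{pf:point}

By Lemma~\ref{lem:strip} with $A=R$, the function $s(x,\cdot)$ is holomorphic on $\Omega_{c/(RD)}$ and bounded by $C(d+D^2)$. Proposition~\ref{prop:dict}(b) gives (i). For (ii), apply \eqref{eq:two} with $A=R$, $n=K+1$ and $\mathcal U=\operatorname{span}\{h_k\}$. Square the bound and integrate over the remaining times in $I$.\qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{pf:stat}

Let $L$ be a large constant multiple of $\log N$. Unmarked norms are in $L^2(P)$.

\textit{Step 1: Clipping.}
By \eqref{eq:Y}, Assumption~\ref{ass:tail} and Chernoff's bound,
\[
\Pr\big(|Y|>C(RL^{1/2+\theta}+L)\big)\le Ce^{-L}.
\]
Put $s^B=\E[Y^B\mid x_t,t]$. Jensen's inequality and Cauchy--Schwarz give $\|s-s^B\|^2\le CR^4e^{-L/2}\le1/N$.

\textit{Step 2: Score error.}
Let $X_f=(f-Y^B)^2-(s^B-Y^B)^2$. Then
\[
\E X_f=\|f-s^B\|^2,\qquad |X_f|\le4B^2,\qquad \E X_f^2\le16B^2\,\E X_f .
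\]
Write $\E_N$ for the empirical mean. Bernstein's inequality and a union bound show that, with probability at least $1-\gamma$, every $f$ in the net satisfies
\[
|\E_NX_f-\E X_f|\le\tfrac12\E X_f+\Delta,\qquad \Delta=CB^2(\Lambda+\log(2/\gamma))/N .
\]
The map $f\mapsto X_f$ is $4B$-Lipschitz in the uniform norm, so this extends to all of $\mathcal S$ with a larger $C$. For every $f\in\mathcal S$, the inequality $\E_NX_{\hat s}\le\E_NX_f+\varepsilon_{\rm opt}$ now yields
\[
\|\hat s-s^B\|^2\le3\|f-s^B\|^2+2\varepsilon_{\rm opt}+4\Delta .
\]
With Step 1, this proves the first claim.

\textit{Step 3: Log-ratio error.}
Let $\theta=0$ and $v_t\ge v_i$. At $x=m_i+\sqrt{v_i}\,Z$,
\[
\log\frac{q_i(x\mid W)}{q_t(x\mid W)}
\le\frac d2\log\frac{v_t}{v_i}+\frac{|m_i-m_t|^2}{2v_t}+\frac{\sqrt{v_i}}{v_t}\,Z\cdot(m_i-m_t),
\]
because the omitted term $\frac12(v_i/v_t-1)|Z|^2$ is nonpositive. Given $t$ and $W$, the right side exceeds $T=C(R^2+R\sqrt L)$ with probability at most $e^{-L}$. Off that event, $q_i\le e^Tq_t$. On it, we use $|\hat s-s|\le B+C(R^2+|x|^2)$ and Cauchy--Schwarz. Therefore
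\[
\|\log\hat r-\log r\|^2_{L^2(p_i)}\le\int_0^1\!\!\int p_i\,(\hat s-s)^2\dd x\dd t
\le e^T\|\hat s-s\|^2+C(B+R^2)^2e^{-L/2}.
\]
The last term is at most $B^2/N\le C\mathcal R_N$.\qed

\subsection{Proof of Corollary~\ref{cor:stat}}\label{pf:cor}

In this proof, constants may also depend on $d,R,\gamma$. Let $L=C\log N$, $D=C_0(R+\sqrt L)$ and $\mathbb B=\{|x|\le D\}$. Partition $\mathbb B$ into $O(D^d)$ cells of diameter at most $c/(2R)$, with $c$ from Lemma~\ref{lem:strip}.

On each cell, let $T_n(x,z)$ be the Taylor polynomial in $x$ of $s(x,z)$, of degree $n=\lceil CL\rceil$, about a point $x_0$ of the cell. Apply Lemma~\ref{lem:strip} and Cauchy's estimate on the complex disc $\{x_0+u(x-x_0):|u|\le2\}$. This gives $|T_n-s|\le CL2^{-n}$, uniformly in $z\in\Omega_{c/(RD)}$. In particular, $T_n(x,\cdot)$ is holomorphic and $O(L)$ there.

For $K=\lceil CL^{3/2}\rceil$, Proposition~\ref{prop:dict}(b) shows that $\Pi_KT_n$ is within $1/N$ of $s$ on $\mathbb B\times[0,1]$. Its coefficients are polynomials of degree at most $n$ on each cell, because $\Pi_K$ is linear. Extend it by zero outside $\mathbb B$. The squared $L^2(P)$ error from outside $\mathbb B$ is at most $Ce^{-L/2}\le1/N$.

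Consider all scores \eqref{eq:model} whose coefficients are polynomials of degree at most $n$ on each cell and vanish outside $\mathbb B$. They form a linear space of dimension $O(KD^dn^d)=O(L^{3(d+1)/2})$. Let $\mathcal S$ be its closed ball of radius $B=CL$ in the uniform norm. This class does not depend on the law, and it contains $\Pi_KT_n$. A volume bound gives $\Lambda=O(L^{3(d+1)/2}\log(3BN))$. Hence $\mathcal R_N=O(L^{(3d+9)/2}/N)$ with $\varepsilon_{\rm opt}=0$, and Theorem~\ref{thm:stat} gives both claims.\qed

\end{document}
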